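# Finite size corrections at the critical point of the Ising model in a weak random field on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading finite size correction to the average free energy at the transition of the ferromagnetic random field Ising model on random regular graphs. The connectivity is any fixed $c\ge3$, and the Gaussian random field has fixed, sufficiently small strength. At the critical point the correction to the free energy density is of order $N^{-2/3}$. The magnetization is of order $N^{-1/6}$ and its cube is asymptotically Gaussian. We compute the crossover function and prove that slightly below the critical temperature the correction is of order $N^{-1/2}$. For weak fields we also treat the $M$-layer lattices in two and three dimensions, in the critical window and on tori of the size of the correlation length. As $M\to\infty$ the magnetization profile converges to the ground state of the random field $\varphi^4$ functional.

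## I. Introduction

In a replica symmetric phase, the finite size error of the Bethe approximation on a random regular graph (RRG) is attributed to loops. Lucibello, Morone, Parisi, Ricci-Tersenghi and Rizzo [1] made this quantitative for disordered Ising models. With the replica method they obtained
$$f(N)\simeq f_0+\frac1N\sum_{n\ge3}\frac{(c-1)^n}{2n}\,\Delta\phi_n ,\tag{1}$$
where $\Delta\phi_n$ is the cost of inserting a loop of length $n$ in a tree. In Ref. [2] they pointed out that this correction diverges at the transition. They also predicted a correction of order $N^{-1/2}$ in the ordered phase of the random field Ising model (RFIM). Neither computation covers the critical point.

Critical phenomena are, however, the purpose of the loop expansion. On finite dimensional lattices it is organized by the $M$-layer construction [3, 4]. For the RFIM at zero temperature, a one-loop computation [5] found that the dominant diagrams are those of the stochastic equation of Parisi and Sourlas [6]. One would like to know what the model does in the window where all orders of the expansion are comparable.

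The closest rigorous results concern models without random fields or without dilution. Dembo and Montanari [7] solved the ferromagnet on locally tree-like graphs. Prodromidis and Sly [8] found the law of its critical magnetization on the RRG, which is thermal and of order $N^{-1/4}$. For the fully connected RFIM, the fluctuations were obtained by Amaro de Matos and Perez [9] and the metastates by Külske [10]. Three obstacles appear when dilution is combined with fields of both signs. The GHS inequality fails, the quenched and annealed free energies differ, and the correlation length along the tree, of order $N^{1/3}$, far exceeds the diameter of the graph.

Here we solve the problem for weak Gaussian fields whose strength does not depend on $N$. At the critical point we prove that
$$f(N)=f_0-\frac{3}{4\beta_c}\Big(\frac{\Delta^2}{\lambda}\Big)^{1/3}\mathbb E|z|^{4/3}\;N^{-2/3}+o(N^{-2/3}).\tag{2}$$
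The variable $z$ is a standard Gaussian, $\lambda$ is the cubic coefficient of the Bethe equation of state, and $\Delta$ is a renormalized variance of the field.

The results are stated in Section II. In Section III we write the partition function of each sample, exactly, as an integral over the critical mode. The estimates on the resulting action are proved in Appendices A and B. In Section IV we derive the finite size corrections. In Section V a probabilistic (cavity) argument identifies the average action with the Bethe one. Section VI treats the $M$-layer lattices.

The Gaussian decompositions we use go back to Refs. [11, 12], where the reference measure is a product and the couplings obey a spectral condition. That condition fails at the critical point when $c$ is small. We use instead a slightly subcritical ferromagnet as the reference. The key estimate is that its susceptibility, restricted to the noncritical modes, stays bounded for all external fields as it approaches criticality.

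## II. Model and results

We consider two ensembles of $c$-regular graphs $G$ on $N$ vertices.

- **$d=0$.** The graph is a uniform simple $c$-regular graph, with $c\ge3$. We set $M=N$ and let $\Lambda$ be a single point.
- **$d=2,3$.** Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ and $c=2d$. Each $x\in\Lambda$ carries a *column* of $M$ vertices. Neighbouring columns are joined by independent uniform perfect matchings.

Put $\epsilon=M^{-1/(6-d)}$. For $d>0$ we take $L=\lfloor\ell/\epsilon\rfloor$ with $\ell>0$ fixed, so that $|\Lambda|\le CM$ and $N\asymp\epsilon^{-6}$. The partition function is
$$Z=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\beta\sum_{ij\in G}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big),\qquad h_i=\kappa z_i ,$$
where the $z_i$ are independent standard Gaussians. The temperature is absorbed in $\kappa$. We write $F_N=\mathbb E\log Z=-\beta Nf(N)$, and $\bar\sigma_x$ for the mean spin in column $x$.

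Let $\theta=\tanh\beta$ and $\hat u(x)=\operatorname{artanh}(\theta\tanh x)$. Define $\beta_*$ by $(c-1)\tanh\beta_*=1$. For $s\in\mathbb R$, let $\mathcal T_s$ send the law of $X$ to that of
$$s+\kappa z+\sum_{k=1}^{c-1}\big[\hat u(X_k)-\mathbb E\hat u(X)\big],$$
where the $X_k$ are independent copies of $X$. If $(c-1)\theta^2<1$, this map contracts the quadratic Wasserstein distance. Its fixed point $X^s$ solves the cavity equation with uniform field $b(s)$ and magnetization $m(s)$ given by
$$b(s)=s-(c-1)\mathbb E\hat u(X^s),\qquad m(s)=\mathbb E\tanh\big(X^s_1+\hat u(X^s_2)\big).$$

**Proposition 1.** Near $(s,\beta,\kappa)=(0,\beta_*,0)$ this curve is the graph of an odd function
$$b=B(m)=\alpha m+\lambda m^3+O(m^5),$$
of class $C^9$ in $(m,\beta,\kappa)$, with $\lambda>0$ and $\partial_\beta\alpha<0$. For small $\kappa$ the coefficient $\alpha$ has a unique zero $\beta_c(\kappa)$ near $\beta_*$, and $\beta_c\to\beta_*$ as $\kappa\to0$.

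From now on $\lambda$ denotes the value at $\beta_c$. Given $\Delta>0$, set
$$V_\tau(y)=\frac\tau2y^2+\frac\lambda4y^4,\qquad \mathcal F(\tau)=\mathbb E\max_y\big[\sqrt\Delta\,zy-V_\tau(y)\big]+\min V_\tau .$$

**Theorem 1.** Let $d=0$. There is $\kappa_0(c)>0$ such that for each $0<\kappa\le\kappa_0$ there are $\Delta\ge\kappa^2$ and a neighbourhood $J$ of $\beta_c$ with the following properties. The limit $p(\beta)=\lim F_N/N$ exists on $J$, and:

(a) For every sequence $\beta_N\to\beta_c$,
$$F_N-Np(\beta_N)=(1+o(1))\,N^{1/3}\mathcal F\big(N^{1/3}\alpha(\beta_N)\big)+O(N^{1/50}).\tag{3}$$

(b) For fixed $\beta<\beta_c$ in $J$, $F_N-Np=O(N^{1/50})$.

(c) For fixed $\beta>\beta_c$ in $J$, $F_N-Np\sim\Sigma(\beta)\sqrt{2N/\pi}$ with $\Sigma(\beta)>0$. Moreover $\Sigma^2\sim\Delta|\alpha|/\lambda$ as $\beta\downarrow\beta_c$.

Equation (2) is the case $\beta_N=\beta_c$. The scaling function satisfies
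$$\mathcal F(\tau)\sim\frac{\Delta}{2\tau}\quad(\tau\to+\infty),\qquad \mathcal F(\tau)\sim\sqrt{\frac{2\Delta|\tau|}{\pi\lambda}}\quad(\tau\to-\infty).\tag{4}$$
On the paramagnetic side the main term in (3) thus becomes the $N$-independent quantity $\Delta/2\alpha$, as the form of (1) requires. On the other side it has the order $\sqrt N$ predicted in Ref. [2].

We say that an observable *freezes on* a random variable $Y$ if its Gibbs law, viewed as a random measure, converges in distribution to $\delta_Y$.

**Theorem 2.** Under the assumptions of Theorem 1, suppose $N^{1/3}\alpha(\beta_N)\to\tau\in\mathbb R$ with $\beta_N\in J$. Then $N^{1/6}\bar\sigma$ freezes on the maximizer of $\sqrt\Delta\,zy-V_\tau(y)$. In particular, at $\beta_c$, $\sqrt N\bar\sigma^3$ freezes on $\sqrt\Delta\,z/\lambda$.

For fixed $\beta\in J$, $\bar\sigma$ freezes on $0$ if $\beta<\beta_c$. If $\beta>\beta_c$ it freezes on $\pm y_*$ with a fair sign, where $y_*^2\sim|\alpha|/\lambda$ as $\beta\downarrow\beta_c$.

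For $d=2,3$, let $\xi$ be white noise on the torus $\mathbb T$ of side $\ell$. The ground state $\varphi_\tau$ of the formal functional
$$\int_{\mathbb T}\Big[\frac D2|\nabla\varphi|^2+V_\tau(\varphi)-\sqrt\Delta\,\xi\varphi\Big]\tag{5}$$
is defined by completing the square. Put $\Xi=\sqrt\Delta(1-D\nabla^2)^{-1}\xi$ and $q(\psi)=\int(D|\nabla\psi|^2+\psi^2)$. Then $\varphi_\tau=\Xi+\psi$, where $\psi\in H^1$ minimizes
$$\tfrac12q(\psi)+\int V_{\tau-1}(\Xi+\psi).\tag{6}$$

**Theorem 3.** Let $d\in\{2,3\}$ and let $\kappa>0$ be sufficiently small. There are $D>0$ and $\Delta\ge\kappa^2$ such that the following holds for every fixed $\ell>0$ and $\tau\in\mathbb R$. The ground state $\varphi_\tau$ is almost surely unique. If $M\to\infty$, $\beta_M\to\beta_c$ and $\alpha(\beta_M)/\epsilon^2\to\tau$, then the step function $x\mapsto\epsilon^{-1}\bar\sigma_{\lfloor Lx/\ell\rfloor}$ freezes on $\varphi_\tau$ in $L^2(\mathbb T)$.

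The limit solves the Parisi–Sourlas equation $-D\nabla^2\varphi+\tau\varphi+\lambda\varphi^3=\sqrt\Delta\,\xi$. For $\tau<0$ this equation may have several solutions, and the theorem says which one is selected. For $\tau>0$, dimensional reduction for the same equation on the whole plane was proved in Ref. [13].

## III. Integral representation of the partition function

Fix $\eta=1/100$, $k_0=3c+2$ and $p_0=4k_0/\eta$. Three small constants $\delta$, $r$ and $\kappa_0$ will be chosen, in this order. Define $\beta_0$ by $(c-1)\tanh\beta_0=1-\delta$, and assume $0\le\beta\le\beta_*+\delta$ and $\kappa\le1$.

Let $A$ be the adjacency matrix, $P$ the projection that averages over each column, and $\Pi=1-P$. The matrix
$$Q=(\beta-\beta_0)_+(A+2c)$$
commutes with $P$. We identify functions on $\Lambda$ with vectors that are constant on columns, and call $K$ the restriction of $Q$ to them. Its eigenvalue on constants is $K_0=3c(\beta-\beta_0)_+$. Define
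$$e^{W(h)}=\sum_\sigma\exp\Big(\beta\sum_{ij\in G}\sigma_i\sigma_j-\frac M2\bar\sigma\cdot K\bar\sigma+h\cdot\sigma\Big),$$
and let $\mu$ be the corresponding probability measure. For $\beta>\beta_0$ a Gaussian integration gives
$$Z=\det(2\pi K/M)^{-1/2}\int_{\mathbb R^\Lambda}d\phi\;e^{-\frac M2\phi\cdot K^{-1}\phi+W(h+\phi)}.\tag{7}$$
In the associated joint law of $(\sigma,\phi)$, the difference $\phi-K\bar\sigma$ is a centred Gaussian with covariance $K/M$.

The term subtracted in $W$ gives a mass to the critical mode. As a result $W$ is smooth uniformly in the size of the system, provided $G$ is *good* in the sense of Appendix A. Bad graphs have probability $O(N^{-n_0})$, where $n_0$ is a large absolute constant fixed beforehand. On them we set $W$ and all derived quantities to zero. They contribute $O(N^{-10})$ to the estimates below, and we omit these terms.

We write $W^{(k)}$ for the $k$-th differential and $1_x$ for the indicator of column $x$. The constants $C,\gamma>0$ may change from line to line.

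**Proposition 2.** For small $\delta$, the bounds (a) and (b) hold on good graphs, uniformly in $h\in\mathbb R^N$.

(a) If $1\le j\le k_0$, $p_l\le p_0$ and $1/p=\sum_l1/p_l\le1/2$, then
$$\|W^{(j+1)}[\,\cdot\,,v_1,\dots,v_j]\|_p\le C\prod_l\|v_l\|_{p_l},\qquad \|1_xW^{(2)}1_y\|_{p\to p}\le Ce^{-\gamma|x-y|}.$$

(b) If $2\le k\le k_0$ and $|v_l|\le1_{x_l}$ for each $l$, then
$$|W^{(k)}[v_1,\dots,v_k]|\le CM^{\eta/4}\|v_1\|_1^{1-\eta/4}e^{-\gamma\operatorname{diam}\{x_l\}}.$$

(c) For $\beta$ near $\beta_*$, the function $\bar m_M(t)=N^{-1}\mathbb E\sum_i\partial_iW(h+t)$ has uniformly bounded derivatives in $(t,\beta,\kappa)$ up to order 10.

The vertices of the action (7) are $W_k(x_1,\dots,x_k)=M^{-1}W^{(k)}[1_{x_1},\dots,1_{x_k}]$. Since $W$ is even, the odd vertices have mean zero given $G$. We put
$$\xi_M=K_0\epsilon^{-3}W_1 .$$
Brackets $\langle\cdot,\cdot\rangle$ denote the product of $L^2(\mathbb T)$, or the product of numbers if $d=0$. Functions on $\Lambda$ are viewed as step functions, and factors $\epsilon L/\ell\to1$ are suppressed.

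**Proposition 3.**

(a) For $k\le4$, also after any deterministic shift of the field,
$$\|W_k-\mathbb EW_k\|_{L^{16}}\le CM^{\eta-1/2}e^{-\gamma\operatorname{diam}\{x_l\}}.$$

(b) If $(\beta_M,\kappa_M)\to(\beta,\kappa)$, then $\mathbb EW_2(0,y)$ converges for each fixed $y$. The limit is a continuous function of $(\beta,\kappa)$.

(c) The variable $\langle\xi_M,f\rangle$ is centred and subgaussian, with variance parameter $C\|f\|_2^2$. If $\beta_M\to\beta_c$ and $f$ is smooth, it converges in law to $\mathcal N(0,\Delta\|f\|_2^2)$, for a constant $\Delta\ge\kappa^2$.

(d) Let $d=0$, fix $\beta$ and $t$, and put $\Omega(t)=\frac12[W(h+t)-W(h-t)]$. Then $\Omega(t)/\sqrt N$ is uniformly subgaussian. It converges to a centred Gaussian with standard deviation at least $\kappa\lim|\bar m_N(t)|$.

**Proposition 4.** For $(t,\beta,\kappa)$ near $(0,\beta_*,0)$ with $\kappa>0$,
$$\bar m_M(t)=\bar m(t)+O(M^{2\eta-1}),\qquad\text{where}\quad t=B(\bar m)+K_0\bar m .\tag{8}$$
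If $d=0$, then $\mathbb EW(h+t)=Nw(t)+O(N^{2\eta})$ for a function $w$ with $w'=\bar m$. The errors are uniform in $t$ and $\beta$ but may depend on $\kappa$.

Only small values of $\phi$ matter in (7).

**Lemma 5.** Given $r>0$, if $(\beta,\kappa)$ is close enough to $(\beta_*,0)$, the averaged Gibbs probability of $\|\phi\|_\infty>r$ is at most $Ce^{-\gamma M}$.

*Proof.* It suffices to bound the probability of $|\bar\sigma_x|>a$ for a given $a>0$. The pure critical model on the tree has a unique Gibbs state. Hence there is a radius $R$ such that every boundary condition on a tree ball of radius $R$ gives a root magnetization smaller than $a/4$ in modulus. This persists if $\beta$ is close to $\beta_*$ and all fields in the ball are small.

Let $\kappa$ be small. By the bounded differences inequality, outside an event of probability $Ce^{-\gamma M}$, all but a fraction $a/4$ of the vertices in column $x$ have such a ball. Colour these vertices with boundedly many colours, so that balls of one colour are disjoint. Given the spins outside the interiors of these balls, their central spins are independent. Hoeffding's inequality concludes the proof. ∎

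## IV. Finite size corrections

We prove Theorems 1 and 2. Here $d=0$ and $K=K_0$. Put $\phi=Ky$ and
$$S(y)=\tfrac K2y^2-w(Ky)+w(0),$$
$$R(y)=W(h+Ky)-W(h)-\mathbb E[W(h+Ky)-W(h)].$$
By Proposition 4, for $|Ky|\le r$ the exponent in (7) equals
$$W(h)+R(y)-NS(y)+O(N^{2\eta}).\tag{9}$$

Restricting (7) to $|Ky|\le r$ changes $\log Z$ by at most $CN$, since $|W(h+t)-W(h)|\le N|t|$. By Lemma 5 the change is at most $\log2$ outside an event of exponentially small probability. The exponent is $CN$-Lipschitz, so replacing the integral by its maximum costs $O(\log N)$. Therefore
$$F_N=Nw(0)+\mathbb E\max_{|Ky|\le r}[R(y)-NS(y)]+O(N^{2\eta}).\tag{10}$$

Equation (8) gives $S'(y)=B(\bar m(Ky))$, and so
$$S(y)=\frac{\tilde\alpha}2y^2+\frac{\tilde\lambda}4y^4+O(y^6),\qquad\tilde\alpha=\frac{K\alpha}{K+\alpha},\tag{11}$$
with $\tilde\lambda\to\lambda$ as $\beta\to\beta_c$. We choose $r$ so small that $S$ is a uniformly convex function of $y^2$ on $|Ky|\le r$.

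For the random part, $R(0)=0$ and $R'(0)=\sqrt N\xi_N$. Let $R_2=\sup|R''|$. Since $R_2^2\le C\int(R''^2+R'''^2)$, Proposition 3(a) gives $\mathbb ER_2^2\le CN^{1+2\eta}$. For every $a>0$,
$$|R(y)-\sqrt N\xi_Ny|\le\tfrac12R_2y^2\le aNy^4+\frac{R_2^2}{16aN}.\tag{12}$$
In particular $p=w(0)-\min S$.

Passing to subsequences, we may assume that $\tau_N=N^{1/3}\alpha$ converges in $[-\infty,\infty]$. Fixed values $\beta\ne\beta_c$ belong to the two infinite cases.

*The case $\tau_N\to\tau\in\mathbb R$.* Take $a=N^{-1/10}$ in (12). Then
$$N^{-1/3}(R-NS)(N^{-1/6}y)=\xi_Ny-V_\tau(y)+o(1)$$
locally uniformly in $y$, in probability. The left side is at most $\xi_Ny-y^4/C+C$, plus a term independent of $y$ that tends to zero in $L^1$. Since $\xi_N$ is subgaussian, the rescaled maxima are uniformly integrable. Proposition 3(c) now gives (3).

The limiting function almost surely has a unique maximizer, and $N^{2\eta}\ll N^{1/3}$. By (9), the rescaled integration variable freezes on that maximizer. So does $N^{1/6}\bar\sigma$, because $\bar\sigma=\phi/K+O(N^{-1/2})$ in probability.

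*The case $\tau_N\to+\infty$.* Take for $a$ a small constant. The maximum in (10) is at most $\xi_N^2/2\tilde\alpha+CR_2^2/N$. The trial point $y=\xi_N/(\tilde\alpha\sqrt N)$ gives the lower bound
$$\frac{\xi_N^2}{2\tilde\alpha}-\frac{C\xi_N^4}{\alpha\tau_N^3}-\frac{CR_2^2}{N}.$$
This point is admissible outside an event of probability $Ce^{-\gamma N^{1/3}}$, on which we use $y=0$. Thus
$$F_N-Np=\frac{\mathbb E\xi_N^2+o(1)}{2\tilde\alpha}+O(N^{2\eta}).$$
With (4) this proves (3) in this case, and also part (b). For fixed $\beta<\beta_c$ the function $S$ has its only minimum at $0$, so $\bar\sigma$ freezes on $0$.

*The case $\tau_N\to-\infty$.* Now $S$ has two minima $\pm y_*$. They satisfy $\bar m(Ky_*)=y_*$, and $y_*^2\sim|\alpha|/\lambda$ as $\alpha\to0$. Uniform convexity gives $S(y)-S(y_*)\ge(y^2-y_*^2)^2/C$. For $y\ge0$,
$$|R(\pm y)-R(\pm y_*)|\le\Big(\frac{\sqrt N|\xi_N|}{y_*}+\frac{R_2}2\Big)|y^2-y_*^2|.$$
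The maximum of $R-NS$ on each half of the interval is therefore
$$R(\pm y_*)-NS(y_*)+O\big(\xi_N^2/y_*^2+R_2^2/N\big).\tag{13}$$
The variables $R(\pm y_*)$ are centred and differ by $2\Omega(Ky_*)$. Hence
$$F_N-Np=\mathbb E|\Omega(Ky_*)|+O(y_*^{-2}+N^{2\eta}).$$
Here $y_*^{-2}=o(\sqrt Ny_*)$, because $\tau_N\to-\infty$.

The difference $\Omega(Ky_*)-\sqrt N\xi_Ny_*$ is odd in $h$. By Taylor's formula and Proposition 2(a), it is $C\sqrt Ny_*^3$-Lipschitz in $h$. The Gaussian Poincaré inequality bounds its $L^2$ norm by $C\sqrt Ny_*^3$. If $\beta_N\to\beta_c$ we obtain $\mathbb E|\Omega|\sim y_*\sqrt{2N\Delta/\pi}$, which is (3) by (4).

For fixed $\beta>\beta_c$, Proposition 3(d) gives part (c) with $\Sigma\ge\kappa y_*$. The same $L^2$ estimate gives $\Sigma/y_*\to\sqrt\Delta$ as $\beta\downarrow\beta_c$. Finally, the two maxima (13) differ by a quantity of order $\sqrt N$ whose sign is asymptotically fair. So $\bar\sigma$ freezes on $\pm y_*$. This completes the proof of Theorems 1 and 2. ∎

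## V. Probabilistic argument

We prove Propositions 1 and 4. As in Ref. [1], the tool is a rewiring that preserves all degrees.

Let $\mu$ be taken in the field $h+\phi$, with $\phi$ deterministic and $\|\phi\|_\infty\le1$. To *cut* an edge $ij$ means to reweight $\mu$ by $e^{-\beta\sigma_i\sigma_j}$. For $e=(i\to j)$, the magnetization of $i$ after cutting $e$ is
$$T_e=\frac{\mu(\sigma_i)-\theta\mu(\sigma_j)}{1-\theta\mu(\sigma_i\sigma_j)}.\tag{14}$$
Let $E_a$ be the set of directed edges of $G$ above a directed edge $a$ of $\Lambda$. For $d=0$ it is the set of all directed edges. Let $T_a$ have the law of $T_e$ for uniform $e\in E_a$, averaged over the disorder. Put $\bar b=\phi-K\,\mathbb E\mu(\bar\sigma)$.

**Lemma 6.** Let $o$ be uniform in column $x$. Let $\mu_\star$ be the marginal of $\mu$ on $o$ and its neighbours, ordered at random if $d=0$. Let $\nu_\star$ be the Ising measure on a star with coupling $\beta$, field $\kappa z+\bar b_x$ at the centre, and independent fields $\operatorname{artanh}T_a$ at the leaves, one for each incoming direction. Then, for smooth $\Phi$,
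$$\mathbb E\Phi(\mu_\star)=\mathbb E\Phi(\nu_\star)+O(M^{2\eta-1}).$$
The constant depends on finitely many derivatives of $\Phi$.

*Proof.* Let $k_1,\dots,k_c$ be the neighbours of $o$. Choose independent uniform edges $e_l=(i_l\to j_l)$ in the same classes $E_a$ as the edges $k_l\to o$. Form $G'$ by replacing these $2c$ edges with $i_l\to o$ and $k_l\to j_l$. Outside an event of probability $O(1/M)$, all $3c+1$ vertices are distinct and $G'$ is simple. There the operation is a measure preserving involution. Cutting the $2c$ edges produces the same measure $\tilde\mu$ from $G$ and from $G'$.

Apply the decorrelation estimate (B1) in $G$ to $e_1,\dots,e_c$ in turn. Up to an expected error $O(M^{\eta-1})$ in total variation, the star of $o$ and the $c$ chosen edges are independent under $\mu$. They remain so under $\tilde\mu$, since cutting acts on each block separately. So under $\tilde\mu$ the spins $\sigma_o,\sigma_{i_1},\dots,\sigma_{i_c}$ are independent to this accuracy, and $\sigma_{i_l}$ has mean $T_{e_l}$.

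With the edges at $o$ cut, the conditional mean of $\sigma_o$ given the other spins is $\tanh(h_o+\phi_x-(K\bar\sigma)_x)+O(1/M)$. By Proposition 2, $\bar\sigma_y$ has variance $O(1/M)$ under $\mu$, and covariance $O(M^{\eta-1})$ with the cutting factor. A second order expansion shows that $\sigma_o$ has mean $\tanh(h_o+b_x)+O(M^{\eta-1})$, where $b=\phi-K\mu(\bar\sigma)$.

Now apply (B1) in $G'$. It shows that cutting the edges $k_l\to j_l$ changes the marginal on the new star by $O(M^{\eta-1})$ in expectation. Hence
$$\mathbb E\Phi(\mu_\star)=\mathbb E\Psi(\tanh h_o,b_x,T_{e_1},\dots,T_{e_c})+O(M^{\eta-1}).$$
Here $\Psi$ is $\Phi$ evaluated on the corresponding star measure, a smooth function on a compact box.

Extend $\Psi$ to a smooth periodic function and expand it in Fourier series. Given $(G,h)$, the choices $o,e_1,\dots,e_c$ are independent. A mode of frequency $\omega$ therefore gives a product of $c+2$ bounded functions of the disorder. By Appendix B.2 each has variance at most $C(1+|\omega|^2)M^{2\eta-1}$. To this accuracy the mean of the product is the product of the means, and $b_x$ can be replaced by $\bar b_x$. Summing over $\omega$ proves the lemma. ∎

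**Comparison with the Bethe solution.** Take $\phi\equiv t$ and $\kappa>0$. By symmetry all the $T_a$ have the same law $T$. Set
$$U=\operatorname{artanh}(\theta T),\qquad X=\kappa z+\bar b+\sum_{k=1}^{c-1}U_k,\qquad s=\mathbb EX .$$
By Lemma 6, smooth functions of $T$ and of $\tanh X$ have the same mean up to $O(M^{2\eta-1})$. To the same accuracy $\bar m_M=\mathbb E\tanh(X+U)$, with $U$ independent of $X$. It follows that
$$\operatorname{Var}X\le\kappa^2+(c-1)\theta^2\operatorname{Var}X+o(1),\qquad \tanh(s+\hat u(s))=\bar m_M+O(\kappa)+o(1).$$
Since $|\bar m_M|\le C|t|$, we get $\|X\|_2\le C(\kappa+|t|)+o(1)$.

For laws with equal means we use the Zolotarev distance, as in the contraction method [14]:
$$\zeta(X,X')=\sup_{|\psi''|\le1}|\mathbb E\psi(X)-\mathbb E\psi(X')| .$$
Convolution with $\kappa z$ makes the test functions smooth, so $\zeta(X,\mathcal T_sX)\le C_\kappa M^{2\eta-1}$.

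We next show that $\mathcal T_s$ contracts $\zeta$. Normalize $\psi'(0)=0$, and put $a=\mathbb E\hat u(X)$ and $a'=\mathbb E\hat u(X')$. The second derivative of $\psi(\hat u-a)$ is at most $\hat u'^2+|\hat u\hat u''|+C|a|$ in modulus. Write $v=\tanh x$ and use $|\hat u|\le\theta|v|/(1-\theta^2)$. Then
$$\hat u'^2+|\hat u\hat u''|\le\frac{\theta^2(1-v^4)}{(1-\theta^2v^2)^2}\le\frac{\theta^2}{1-\theta^4}.$$
Replacing $a$ by $a'$ costs at most $C(\|X\|_2+\|X'\|_2)|a-a'|$, and $|a-a'|\le C\zeta(X,X')$. Since $\zeta$ is subadditive under convolution,
$$\zeta(\mathcal T_sX,\mathcal T_sX')\le\Big[\frac{(c-1)\theta^2}{1-\theta^4}+C(\|X\|_2+\|X'\|_2)\Big]\zeta(X,X').$$
The first term in the bracket is at most $8/15$ at $\beta_*$. Also $\|X^s\|_2\le C(|s|+\kappa)$. For small $t$ and $\kappa$, and all $\beta\le\beta_*+\delta$, we conclude that $\zeta(X,X^s)=O(M^{2\eta-1})$. In particular
$$\bar m_M=m(s)+O(M^{2\eta-1}),\qquad t=b(s)+K_0m(s)+O(M^{2\eta-1}).\tag{15}$$

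The Wasserstein contraction provides a coupling with $\|X^s-X^{s'}\|_2\le C|s-s'|$. Linearizing $\hat u$ and $\tanh$ at zero, we find that as $(s,s',\beta,\kappa)\to(0,0,\beta_*,0)$,
$$\frac{b(s)-b(s')}{s-s'}\to0,\qquad\frac{m(s)-m(s')}{s-s'}\to\frac c{c-1}.$$
So $m$ and $b+K_0m$ are increasing and bi-Lipschitz near this point. This defines $B$, and (15) gives (8).

By Proposition 2(c) the limit $\bar m$ is $C^9$, with uniform bounds. This extends to $\kappa=0$ because $X^s$ is continuous in $\kappa$. The inverse function theorem shows that $B$ is $C^9$. At $\kappa=0$ we have $X^s=s$, whence
$$\alpha=\frac{1-(c-1)\theta}{1+\theta},\qquad\lambda\big|_{\beta_*}=\frac{1-\theta^2}{3(1+\theta)^3}.$$
Proposition 1 follows by continuity.

It remains to treat $\mathbb EW(h)$ for $d=0$. For $\beta\ne\beta_0$,
$$\partial_\beta W=\sum_{ij\in G}\mu(\sigma_i\sigma_j)-\tfrac N2(\partial_\beta K)\,\mu(\bar\sigma^2).$$
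The last term has mean $O(1)$, by Proposition 2(a) and the Poincaré inequality. At $t=0$ we have $s=0$ by symmetry. Lemma 6 and the bound on $\zeta(X,X^0)$ give the mean edge correlation up to $O(N^{2\eta-1})$, uniformly in $\beta$. Integrating from $\beta=0$ completes the proof of Proposition 4. ∎

## VI. The $M$-layer lattice

We prove Theorem 3. Three new points arise: the gradient term, the random part of the mass, and the thermal fluctuations of a diverging number of modes.

**The average quadratic form.** Let $\Gamma_M(p)$ be the Fourier symbol of $K_0^2(K^{-1}-\mathbb EW_2)$. By Proposition 3(b) and exponential decay, it converges in $C^3$ to a symbol $\Gamma(p)$ that depends continuously on $(\beta,\kappa)$.

We compute $\Gamma$ at $(\beta_*,0)$. Apply Lemma 6 with $\kappa=0$ and $\phi=t1_{x_0}$. By (14) and Proposition 2(a), $\mathbb ET_a^2\le Ct^2$. Write $u_a=\theta\,\mathbb ET_a$ and $m_x=\mathbb E\mu(\bar\sigma_x)$. Up to $O(t^2)+o(1)$,
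$$m_x=\bar b_x+\sum_{y\sim x}u_{y\to x},\qquad u_{x\to y}=\theta(m_x-u_{y\to x}).$$
Eliminating $u$ gives $\bar b=Hm$, where at $\beta_*$
$$\hat H(p)=\frac{2\theta}{1-\theta^2}\sum_{j=1}^d(1-\cos p_j).$$
So $\mathbb EW_2\to(H+K)^{-1}$, and $\Gamma=K_0^2\hat H/[\hat K(\hat H+\hat K)]\asymp|p|^2$.

Now let $\kappa>0$ be small and $\beta_M\to\beta_c$. By continuity and cubic symmetry, $\Gamma_M(p)-\Gamma_M(0)\asymp|p|^2$ with constants independent of $\kappa$. The coefficient of $|p|^2$ at the origin converges to some $D>0$. Interpolating between (8) and Proposition 2(c) gives $\bar m_M'(0)=\bar m'(0)+O(M^{-5/6})$, and convergence of $\bar m_M'''(0)$. Therefore
$$\Gamma_M(0)=(\tau+o(1))\epsilon^2,\qquad\sum_{x_2,x_3,x_4}\mathbb EW_4\to-6\lambda/K_0^4 .\tag{16}$$

Let $\bar q_M$ be the quadratic form with symbol $\epsilon^{-2}\Gamma_M(\epsilon k)+1-\tau$. This symbol is comparable to $1+|k|^2$ and converges pointwise to $1+D|k|^2$. We use the same letter for a form and its operator. Below, $H^{\pm1}$ are the discrete Sobolev norms and $e_k$ are the normalized Fourier modes.

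**The random mass.** Put $\mathcal M=K_0^2\epsilon^{-2}(W_2-\mathbb EW_2)$ and $q_M=\bar q_M-\mathcal M$. Proposition 3(a) and a union bound show that, with probability tending to one,
$$\max_{x_1}\sum_{x_2,\dots,x_k}|W_k-\mathbb EW_k|\le M^{-2/5},\qquad k=2,3,4.\tag{17}$$
Equations (B2) and (B3) give, for deterministic $f$ and $g$,
$$\|\langle f,\mathcal Mg\rangle\|_{L^{16}}\le C\epsilon M^\eta\|f\|_2\|g\|_\infty .\tag{18}$$

Split the modes at $|k|=k_1=\epsilon^{-1}M^{-1/10}$. By (17), the block of $\bar q_M^{-1/2}\mathcal M\bar q_M^{-1/2}$ between high modes has norm $O(M^{-1/5})$. For $d\le3$ and $n\ge1$ we have $\sum_{|k|\le n}(1+|k|^2)^{-1}\le Cn$. By (18), the other blocks thus have expected squared Hilbert–Schmidt norm at most
$$C\epsilon^2M^{2\eta}k_1\epsilon^{-1}=CM^{2\eta-1/10}.$$
Hence $q_M=(1+o(1))\bar q_M$ as quadratic forms, in probability.

**The noise.** Let $\bar\Xi_M=\bar q_M^{-1}\xi_M$. Since $\sum_k(1+|k|^2)^{-2}<\infty$, Proposition 3(c) shows that $\bar\Xi_M$ converges in law to $\Xi$ in $L^2$. It also shows that $\bar\Xi_M(x)$ has bounded moments. The convergence therefore holds in $L^4$.

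We claim that $\Xi_M=q_M^{-1}\xi_M$ has the same limit. We have $\Xi_M-\bar\Xi_M=q_M^{-1}\mathcal M\bar\Xi_M$ and $H^1\subset L^4$. So it suffices to show that $\mathcal M\bar\Xi_M\to0$ in $H^{-1}$.

The coefficient $\langle e_k,\mathcal M\bar\Xi_M\rangle$ is odd in $h$, hence centred. Consider one elementary change of the disorder, as in Appendix B.2.

- By (B3), its effect through $\mathcal M$ is $O(\epsilon^4M^\eta)$ in $L^2$.
- Its effect through $\xi_M$ is the product of the change in $\xi_M$ with $\bar q_M^{-1}\mathcal Me_k$. By (18), each value of the latter is $O(\epsilon M^\eta)$ in $L^{16}$. This effect is thus $O(\epsilon^4M^{2\eta})$ in $L^2$.

There are $O(\epsilon^{-6})$ elementary changes, so (B2) bounds the variance of the coefficient by $C\epsilon^2M^{4\eta}$. Summing over $k$ gives $\mathbb E\|\mathcal M\bar\Xi_M\|_{H^{-1}}^2\le C\epsilon M^{4\eta}\to0$, as claimed.

**The interaction.** Set $\phi=K_0\epsilon\varphi$ and expand $W$ to fourth order. The exponent in (7) becomes
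$$W(h)-\epsilon^{-2}\big[\tfrac12q_M(\varphi)-\langle\xi_M,\varphi\rangle+\mathcal V_M(\varphi)\big].$$
We use $\mathbb EW_3=0$, Eqs. (16) and (17), $M^{-2/5}\ll\epsilon$, and Proposition 2(b). They give
$$\Big|\mathcal V_M(\varphi)-\int V_{\tau-1}(\varphi)\Big|\le o(1)\int(|\varphi|^3+\varphi^4)+C\epsilon\int|\varphi|^5+C\sum_ye^{-\gamma|y|}\int|\varphi(\cdot+\epsilon y)|^3\,|\mathrm d\varphi| .\tag{19}$$
Here $\mathrm d\varphi$ is the vector of unscaled nearest neighbour differences. By Lemma 5 we may set $\mathcal V_M=+\infty$ when $K_0\epsilon\|\varphi\|_\infty>r$.

If $\varphi_M\to\varphi$ in $L^4$, then $\|\mathrm d\varphi_M\|_4\to0$ and $\epsilon\|\varphi_M\|_\infty\le C\epsilon^{1-d/4}\to0$. Hence
$$\mathcal V_M(\varphi_M)\to\int V_{\tau-1}(\varphi).\tag{20}$$

**The saddle point.** By Skorokhod's representation we may assume that all the preceding convergences are almost sure. Write $\varphi=\Xi_M+\psi$. The law of $\psi$ is proportional to $e^{-\epsilon^{-2}\mathcal V_M(\Xi_M+\psi)}\nu_M(d\psi)$, where $\nu_M$ is the centred Gaussian measure with covariance $\epsilon^2q_M^{-1}$.

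The pointwise variance under $\nu_M$ is $O(\epsilon)$. So the ball $\mathcal B=\{\|\psi\|_4\le\epsilon^{1/3}\}$ has measure at least $1/2$. Borell's inequality [15] and the Cameron–Martin formula give
$$\nu_M\big(\psi\notin\{q_M\le\rho^2\}+\mathcal B\big)\le e^{-\rho^2/2\epsilon^2},\qquad \nu_M(\psi_0+\mathcal B)\ge\tfrac12e^{-q_M(\psi_0)/2\epsilon^2}.\tag{21}$$
Sequences with bounded $q_M$ are precompact in $L^4$, and their limits satisfy $q\le\liminf q_M$. On discretized trigonometric polynomials $q_M\to q$. Thus (21) yields a large deviation principle for $\nu_M$ in $L^4$, with speed $\epsilon^{-2}$ and good rate function $q/2$.

To control the tail, let $\psi=\psi_1+\psi_2$ with $q_M(\psi_1)\le\rho^2$ and $\psi_2\in\mathcal B$. Where $\mathcal V_M$ is finite, the last two terms of (19) are at most
$$Cr\|\varphi\|_4^4+Cr\rho\|\varphi\|_4^2+o(1)\|\varphi\|_4^3 .$$
The constants do not depend on $\kappa$ or $\ell$. For small $r$ it follows that $\mathcal V_M\ge-C'-\rho^2/4$. By (21), large values of $\rho$ are negligible. Varadhan's lemma, with (20), shows that $\psi$ concentrates in $L^4$ on the minimizers of (6).

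These minimizers exist by the direct method. Uniqueness follows from a convexity argument familiar from Ref. [16]. Fix all real Fourier coefficients of $\xi$ but one. Up to a quadratic polynomial, the minimum of (6) is a concave function of the remaining coefficient. At each point of differentiability, all ground states have the same corresponding Fourier coefficient. Almost surely this holds for every coefficient.

Finally $\bar\sigma/\epsilon=K_0K^{-1}\varphi+O(M^{-1/2}/\epsilon)$ in $L^2$, in probability. The error vanishes, and $K_0K^{-1}$ converges strongly to the identity. Theorem 3 follows. ∎

## VII. Conclusions

For weak Gaussian fields, the critical finite size behaviour of the RFIM on the RRG is that of a Landau potential in a single random field. On the $M$-layer lattices with $d=2,3$, in the window considered here, the same mechanism produces the functional (5). The loops affect these limits only through the ground state of that functional. This agrees with the conclusion of the one-loop computation of Ref. [5].

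The proof does not reach strong fields or zero temperature. On the lattice it does not reach infinite volume at fixed $M$. The error in (3) is too large to resolve the constant term in (1). The amplitudes $\Delta$ and $\Sigma$ are defined as limiting variances, and we have not matched $\Sigma$ with the replica formula of Ref. [2].

## Appendix A: Regularity of $W$

### 1. Good graphs

For $d=0$ we allow multigraphs from the configuration model. Conditioning on simplicity changes probabilities by a bounded factor.

We claim that there are $\gamma_0>0$ and $s_0$ such that, with probability $1-O(N^{-n_0})$,
$$\sum_{ij\in G}(v_i-v_j)^2\ge\gamma_0\|\Pi v\|_2^2\qquad\text{for all }v.\tag{A1}$$
For $d=0$ this is meant after deleting components with at most $s_0$ vertices in total.

For $d=0$ we use the count of Ref. [17]. The expected number of sets of size $s\le N/2$ with $j$ outgoing edges is
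$$\binom Ns\binom{cN}{cs}^{-1}\frac{2^j\,(cN/2)!}{j!\,\big(\frac{cs-j}2\big)!\,\big(\frac{cN-cs-j}2\big)!}.$$
By Stirling's formula, its sum over $j\le\gamma_1s$ is at most $C(s/N)^{s/8}$ if $\gamma_1$ is small. So with probability $1-O(N^{-s_0/8})$ every set with $s_0<s\le N/2$ has more than $\gamma_1s$ outgoing edges. Then all but at most $s_0$ vertices lie in one component, whose edge expansion is at least $\min(\gamma_1,1/s_0)$. Cheeger's inequality gives (A1).

For $d>0$ we argue as in Ref. [18]. Take a spanning tree of a fixed large box around $x$, and $n$ further edges of the box. They define $n$ independent uniform permutations of column $x$, realized by paths of bounded length and congestion. For one such permutation $\pi$ and a set $I$ of size $s\le M/2$,
$$\mathbb P(|\pi I\setminus I|\le s/10)\le\binom s{\lfloor s/10\rfloor}(s/M)^{9s/10}\le(s/M)^{s/3}.$$
There are at most $(M/s)^{3s}$ such sets. So the permutations form an expander with probability $1-O(M^{3-n/3})$. Take $n$ large, apply Cheeger's inequality and sum over $x$.

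A graph is *good* if (A1) holds and, in each column, at most $\delta^2M$ vertices have a cycle in their ball of radius $R$. The radius $R=R(\delta)$ is chosen below. By the bounded differences inequality, the second condition fails with exponentially small probability.

### 2. The subcritical ferromagnet

Let $Z_0(h)$, $m^0(h)$ and $\chi(h)$ be the partition function, magnetization vector and covariance matrix of the Ising model on $G$ at $\beta_0$. Write $\theta_0$ and $\hat u_0$ for $\theta$ and $\hat u$ at $\beta_0$.

Weitz's telescoping identity [19] reads
$$\operatorname{artanh}m^0_i=h_i+\sum_l\hat u_0(x_l).$$
Here $x_l$ is the effective field of the $l$-th neighbour of $i$ in $G\setminus i$, after adding $\beta_0$ to the fields of the earlier neighbours and $-\beta_0$ to those of the later ones. After the first step the recursion has at most $c-1$ branches.

Choose $\rho>0$ so small that $(c-1)|\hat u_0'|\le1-\delta/2$ on the strip $|\operatorname{Im}x|\le\rho$. By induction, all the $x_l$ are analytic on $\|\operatorname{Im}h\|_\infty<\rho\delta/2$ and take values in that strip. Cauchy's estimate bounds the $(j+1)$-th differential of $\log Z_0$ on $\ell^1\times(\ell^\infty)^j$. By symmetry and multilinear interpolation,
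$$\|(m^0)^{(j)}[v_1,\dots,v_j]\|_p\le C_\delta\prod_l\|v_l\|_{p_l},\qquad\frac1p=\sum_l\frac1{p_l}\le1.\tag{A2}$$

The recursion also shows that $m_i^0$ is determined by the ball of radius $R$ up to $C(1-\delta)^R$. Differentiating it gives, entrywise,
$$0\le\chi\le\mathcal C:=\sum_{n\ge0}\theta_0^nA_n ,$$
where $A_n$ counts nonbacktracking walks of length $n$. The row sums of $\mathcal C$ are at most $C/\delta$.

All these statements hold, with the same proof, for the magnetization $m^B$ of the unique belief propagation fixed point and for its differential $\chi^B$. Moreover $\chi^B(0)=\mathcal C$.

**Lemma 7.** On good graphs with $M$ large, $\|\Pi\chi(h)\Pi\|_{2\to2}\le C$ for all $h$, with $C$ independent of $\delta$.

*Proof.* We first treat $\chi^B$, using the Hessian of the Bethe free energy [20]. In this proof $m=m^B$, and $X_{i\to j}$ are the cavity fields. They satisfy
$$h_i=\sum_{j\sim i}X_{i\to j}-(c-1)\operatorname{artanh}m_i .$$
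The pair $(m_i,m_j)$ is the mean of the two-spin measure with fields $(X_{i\to j},X_{j\to i})$. The correlation coefficient $\rho_{ij}$ of that measure obeys $\rho_{ij}^2=\hat u_0'(X_{i\to j})\,\hat u_0'(X_{j\to i})$.

Let $w=\chi^Bv$ and $y_i=w_i/\sqrt{1-m_i^2}$. Differentiate the relation for $h_i$ and invert the $2\times2$ covariance matrices. This gives
$$v\cdot w=\sum_{ij\in G}\Big[\frac{\rho_{ij}}{1-\rho_{ij}^2}(y_i-y_j)^2+\Big(\frac1{1+\rho_{ij}}-\frac{c-1}c\Big)(y_i^2+y_j^2)\Big].$$
Since $(c-1)/c\le1/(1+\theta_0)$, the second coefficient is at least $(\theta_0-\rho_{ij})/4$.

We have $\hat u_0'(x)\le\theta_0[1-(1-\theta_0^2)\tanh^2x]$ and $|m_i|\le C(|\tanh X_{i\to j}|+|\tanh X_{j\to i}|)$. Hence $\theta_0-\rho_{ij}\ge(m_i^2+m_j^2)/C$. Each summand therefore controls both $(y_i-y_j)^2$ and $(m_i^2+m_j^2)(y_i^2+y_j^2)$. As $|w_i-y_i|\le m_i^2|y_i|$, we obtain from (A1)
$$v\cdot w\ge\frac1C\sum_{ij\in G}(w_i-w_j)^2\ge\frac{\gamma_0}C\|\Pi w\|_2^2 .$$
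Taking $v=\Pi v$ gives $\|\Pi\chi^B\Pi\|\le C$. The matrix $\mathcal C=\chi^B(0)$ commutes with $P$, so also $\|\mathcal C\Pi\|\le C$.

Next we compare $\chi$ with $\chi^B$. Let $I$ be the set of vertices whose ball of radius $R$ contains a cycle. For $i\notin I$, the difference $m_i^0-m_i^B$ is $O((1-\delta)^R)$ for all $h$. Its second differential is bounded by (A2). By interpolation, row $i$ of $\chi-\chi^B$ has $\ell^1$ norm at most $C_\delta(1-\delta)^{R/2}$. For $R$ large, Schur's test bounds the contribution of these rows by $1$. The remaining rows contribute at most
$$\|1_I\mathcal C\|\le\|\mathcal C\Pi\|+\|1_IP\|\,\|\mathcal C\|\le C+\delta\cdot C/\delta .$$

Finally, if $d=0$, the deleted components form a block of $\chi$ of norm at most $s_0$. Deleting them changes $P$ by $O(N^{-1/2})$ in norm, which does not affect the bound. ∎

### 3. Proof of Proposition 2

For $\beta\le\beta_0$ we have $Q=0$, and the argument below applies with $\beta_0$ replaced by $\beta$. So assume $\beta>\beta_0$.

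The matrix $Q$ has norm $O(\delta)$ on every $\ell^p$. Hence $Q\Pi\chi\Pi$ has norm $O(1)$ on $\ell^\infty$ and, by Lemma 7, norm $O(\delta)$ on $\ell^2$. By the Riesz–Thorin theorem we can fix $\delta$ so that
$$\|Q\Pi\chi(h)\Pi\|_{p\to p}\le C\delta^{2/p}\le\tfrac12\qquad(2\le p\le p_0,\ h\in\mathbb R^N).\tag{A3}$$
The entries of this matrix are dominated by those of $Q(1+P)\mathcal C(1+P)$. The rows of the latter have bounded exponential moments in the distance between columns. So (A3) persists, with $3/4$ in place of $1/2$, after conjugation by a weight $e^{\pm\gamma|x-y|}$ with $y$ fixed and $\gamma$ small.

Up to a constant factor, $e^{W(h)}$ is the mean of $Z_0(h+Y)$ over a centred Gaussian $Y$ with covariance $Q\Pi$. Thus $\nabla W(h)$ is the mean of $m^0(h+Y)$ under the tilted law of $Y$. That law is invariant for the Langevin dynamics
$$Y_t=\int_0^te^{-(t-s)}\Big[Q\Pi\,m^0(h+Y_s)\,ds+\sqrt{2Q}\,\Pi\,d\mathsf B_s\Big],\tag{A4}$$
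where $\mathsf B$ is a standard Brownian motion in $\mathbb R^N$. By (A3), two solutions driven by the same noise approach each other exponentially fast, also in the weighted norms. Hence
$$\nabla W(h)=\lim_{t\to\infty}\mathbb E_{\mathsf B}\,m^0(h+Y_t).$$

Differentiate (A4) $j$ times in $h$. The top derivative of $Y_s$ lies in the range of $\Pi$, so it is multiplied by the contraction $Q\Pi\chi\Pi$. All other terms involve lower derivatives and are bounded by (A2). By induction, uniformly in $t$,
$$\|Y_t^{(j)}[v_1,\dots,v_j]\|_p\le C\prod_l\|v_l\|_{p_l}.$$
Such bounds pass to the limit through finite differences, which gives the first part of (a). The weighted version of (A3) gives the second.

For (b), take $p=4/\eta$ and $p_l=(k-1)p$ in (a). This gives the bound without the exponential factor. Now choose $l$ with $|x_l-x_1|$ at least half the diameter, and consider
$$(t_j)_{j\ne1,l}\mapsto W^{(2)}\Big(h+\sum_jt_jv_j\Big)[v_1,v_l].$$
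This function obeys the bound with the exponential factor. Its derivatives of order $k-1$ obey it without that factor. The Landau–Kolmogorov inequality gives (b) with a smaller $\gamma$.

For (c), differentiate (A4) in the parameters and use the norms $(N^{-1}\mathbb E\|\cdot\|_p^p)^{1/p}$. The field is linear in $t$ and $\kappa$. The drift is proportional to $\beta-\beta_0$ and the noise to $\sqrt{\beta-\beta_0}$. The Gaussian vectors involved have bounded norms, so the same induction applies. ∎

## Appendix B: Fluctuations of $W$

### 1. Decorrelation

Let $I$ be a set of at most $3c$ vertices, in columns at bounded distance from $x$. Let $\mu_{I,e}$ be the joint law of the spins in $I$ and at the ends of $e$. On good graphs, in any field,
$$\sum_{e\in E_a}\|\mu_{I,e}-\mu_I\otimes\mu_e\|_{TV}\le CM^{\eta/4}e^{-\gamma\operatorname{dist}(x,a)}.\tag{B1}$$

To see this, consider the covariance between a product of spins in $I$ and a product of spins in $e=(k,l)$. It is a sum of products of bounded cumulants, and each product contains a mixed cumulant. Mixed cumulants have the form $\mathsf T[\delta_k]$, $\mathsf T[\delta_l]$ or $\mathsf T[\delta_k,\delta_l]$. Here $\delta_k$ is a coordinate vector, and $\mathsf T$ is a differential of $W$ whose other arguments are coordinate vectors in $I$.

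For the first two forms, the sum of absolute values over $e$ equals $\mathsf T[v]$ for a bounded vector $v$, and Proposition 2(b) applies. For the third, let $s_e$ be the sign of $\mathsf T[\delta_k,\delta_l]$ and let $\omega_e$ be independent fair signs. Then
$$\sum_e|\mathsf T[\delta_k,\delta_l]|=\mathbb E_\omega\mathsf T\Big[\sum_es_e\omega_e\delta_k,\sum_e\omega_e\delta_l\Big],$$
and Proposition 2(b) applies again.

### 2. Concentration

Expose the edges and the fields one at a time. The $n$-th martingale increment of a function $F$ is a conditional mean of $F-F^{[n]}$, where $F^{[n]}$ is obtained by one *elementary change*. This is either a switching of two edges or the resampling of one field, and it preserves the law of the disorder. Burkholder's inequality gives
$$\|F-\mathbb EF\|_{L^p}^2\le C\sum_n\|F-F^{[n]}\|_{L^p}^2,\qquad2\le p\le16 .\tag{B2}$$
There are $O(M)$ steps per column. For $d=0$ we apply this in the configuration model and then condition on simplicity.

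A switching near column $x$ adds $\log\mu(\psi)$ to $W$. Here $\psi$ depends on at most four spins and is bounded above and below. The derivatives of $\log\mu(\psi)$ along $1_{x_1},\dots,1_{x_k}$ are sums of products of cumulants, with bounded coefficients. Each cumulant contains one of the four spins, and at most $k$ of them contain a column. For $k\le4$, Proposition 2(b) gives
$$|W_k-W_k^{[n]}|\le CM^{\eta-1}e^{-\gamma\max_l|x_l-x|}.\tag{B3}$$
Resampling $h_i$ obeys the same bound multiplied by $|h_i-h_i'|$. Equations (B2) and (B3) prove Proposition 3(a).

Similarly, by (B1), an elementary change near $x$ moves the $T_e$ with $e\in E_a$ by a total of at most $CM^\eta e^{-\gamma\operatorname{dist}(x,a)}$. For fields there is again a factor $|h_i-h_i'|$. So the empirical mean of $e^{i\omega T_e}$ has variance at most $C(1+\omega^2)M^{2\eta-1}$, as used in Lemma 6.

### 3. Local limits

Let $(\beta_M,\kappa_M)$ converge. Mark each vertex $i$ with its column $x_i$, with $z_i$, with an independent copy $z_i'$, and with the Brownian path $\mathsf B_i$. Use the norm
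$$\|v\|_*^2=M^{-1}\mathbb E\sum_ie^{-\gamma|x_i|}v_i^2 .$$
Call a sequence of random vectors *local* if, for large $M$, it is arbitrarily close in this norm to a bounded function of the marked ball of fixed radius. That function may depend on the limiting parameters but not on $M$. Column averages of a local vector converge in probability to constants, by the law of large numbers. So do column averages of a product of two local vectors.

Local vectors are closed under linear combinations, under limits in $\|\cdot\|_*$ uniform in $M$, and under $A$ and $P$. They are closed under $\sqrt Q$, which is a convergent power series in $A$. They are also closed under $m^0$, which is Lipschitz in this norm and uniformly determined by finite balls.

Picard iteration in (A4) now shows that $Y_t$ is local. The weighted contraction lets $t\to\infty$. So $\nabla W(h+\phi)$ is local whenever $\phi$ is constant or supported on one column.

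Proposition 2(a) lets us approximate derivatives by difference quotients, uniformly in $M$. Hence $W^{(2)}(h)\mathbf 1$ is local and $\mathbb EW_2(0,y)$ converges. The limit is continuous, because the convergence holds along every convergent sequence of parameters. This proves Proposition 3(b).

### 4. Gaussian limits

We use Gaussian interpolation; see Ref. [21] for a related treatment of the RFIM on $\mathbb Z^d$. Let $F$ be odd in $h$ with bounded gradient, and put $h^\rho=\kappa(\rho z+\sqrt{1-\rho^2}\,z')$. Then $F$ is subgaussian, and
$$\mathbb E[Fe^{i\omega F}]=i\omega\,\mathbb E[\Theta e^{i\omega F}],\qquad\Theta=\kappa^2\int_0^1\nabla F(h)\cdot\nabla F(h^\rho)\,d\rho .$$
If $\Theta$ converges in probability to a constant, $F$ converges to a centred Gaussian with that variance. Projection on the first Wiener chaos gives $\operatorname{Var}F\ge\kappa^2\|\mathbb E\nabla F\|_2^2$.

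For $F=\Omega(t)/\sqrt N$, the vector $\sqrt N\,\nabla F$ is bounded and local. This proves Proposition 3(d).

For $F=\langle\xi_M,f\rangle$ we have $\nabla F=K_0\epsilon^3W^{(2)}f$, whose norm is at most $C\|f\|_{L^2(\mathbb T)}$. If $f$ is smooth, the decay in Proposition 2(a) gives
$$\|W^{(2)}f-f\,W^{(2)}\mathbf 1\|_2\le C\epsilon\sqrt N .$$
Locality of $W^{(2)}\mathbf 1$ and translation invariance then show that $\Theta\to\Delta\|f\|_2^2$ for a constant $\Delta$. Finally $\Delta\ge\kappa^2K_0^2\,\bar m'(0)^2=\kappa^2$, by (8) at $\beta_c$. This proves Proposition 3(c). ∎

## References

1. C. Lucibello, F. Morone, G. Parisi, F. Ricci-Tersenghi and T. Rizzo, *Finite size corrections to disordered Ising models on Random Regular Graphs*, arXiv:1403.6049.
2. C. Lucibello, F. Morone, G. Parisi, F. Ricci-Tersenghi and T. Rizzo, *Anomalous finite size corrections in random field models*, arXiv:1406.6577.
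3. P. O. Vontobel, IEEE Trans. Inf. Theory **59**, 6018 (2013).
4. A. Altieri, M. C. Angelini, C. Lucibello, G. Parisi, F. Ricci-Tersenghi and T. Rizzo, J. Stat. Mech. (2017) 113303.
5. M. C. Angelini, C. Lucibello, G. Parisi, F. Ricci-Tersenghi and T. Rizzo, arXiv:1906.04437.
6. G. Parisi and N. Sourlas, Phys. Rev. Lett. **43**, 744 (1979).
7. A. Dembo and A. Montanari, Ann. Appl. Probab. **20**, 565 (2010).
8. K.-I. Prodromidis and A. Sly, arXiv:2603.28702.
9. J. M. G. Amaro de Matos and J. F. Perez, J. Stat. Phys. **62**, 587 (1991).
10. C. Külske, J. Stat. Phys. **88**, 1257 (1997).
11. R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).
12. F. Koehler, H. Lee and A. Risteski, *Sampling approximately low-rank Ising models*, Proc. COLT (2022).
13. S. Albeverio, F. C. De Vecchi and M. Gubinelli, *Elliptic stochastic quantization*, arXiv:1812.04422.
14. R. Neininger and L. Rüschendorf, Ann. Appl. Probab. **14**, 378 (2004).
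15. C. Borell, Invent. Math. **30**, 207 (1975).
16. M. Aizenman and J. Wehr, Commun. Math. Phys. **130**, 489 (1990).
17. B. Bollobás, Eur. J. Combin. **9**, 241 (1988).
18. A. Amit and N. Linial, Combin. Probab. Comput. **15**, 317 (2006).
19. D. Weitz, *Counting independent sets up to the tree threshold*, Proc. STOC (2006).
20. Y. Watanabe and K. Fukumizu, *Graph zeta function in the Bethe free energy and loopy belief propagation*, Proc. NIPS (2009).
21. S. Chatterjee, J. Stat. Phys. **175**, 185 (2019).
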